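# Additive Causal Bandits with Small Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

When an outcome is additive in its parents, its best intervention can be found without knowing the causal graph, provided that every experiment sets all $K$ variables. We ask what happens when an experiment may set only $b$ of them and the others react. For an outcome with at most $s$ unknown parents, we show that the minimax sample complexity is $4^{\min(K,2s)/b}$, up to polynomial factors, even under arbitrary latent confounding. With known parents it is $4^{s/b}$, so not knowing them can square the cost. For binary variables and an unconfounded, childless outcome, the base $4^{1/b}$ is replaced by $\lambda^2$, where $\lambda^{b+1}=\lambda+1$. Our algorithm slides a window of interventions along a guessed causal order, which it repairs as it goes. We also determine the complexity of non-adaptive designs up to a constant in the exponent. Polynomial sample complexity requires an adaptive learner to control about $K/\log K$ variables at a time, while a non-adaptive learner must control all but about $\sqrt K\log K$.

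## 1 Introduction

How many genes must a screen perturb at once before it can tell us the best setting of all of them? How many controls of a self-regulating plant must be taken off automatic in order to tune it? In both cases the variables that we leave alone respond to those that we set, and their response can hide the effect that we want to measure.

In the causal bandit problem (Lattimore et al., 2016), a learner intervenes on variables $X_1,\dots,X_K$ in order to maximize the mean of an outcome $Y$. Malek et al. (2023) showed that an unknown causal graph is no obstacle if $Y$ is additive in its parents. Their algorithm, MODL, uses *global* interventions, which set every variable and thereby disable every mechanism except that of $Y$. In their experiments it came close to an oracle that knows the parents.

We ask how nearly global the interventions need to be. We keep their goal of recommending a near-optimal intervention, but allow each experiment to set at most $b$ variables.

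Several works address parts of this question. Saengkyongam & Silva (2020) and Kekić et al. (2025) identify joint effects from single-variable interventions in related additive models, given infinite data. Shahverdikondori et al. (2026) bound the regret with interventions of limited size and an unknown graph. They do not assume additivity, and they compete only with interventions of the same size. Peng & Yang (2026) have both an additive reward and a limit of $b$ variables per query, and obtain tight rates proportional to $1/b$ in a range of parameters. In their model, variables that are not set stay at a baseline and cannot react.

We find that reactions move $1/b$ into the exponent. Let each variable take $M$ values, and let $Y$ have at most $s$ parents. Up to factors polynomial in $K$ and $M$, and the usual dependence on accuracy and confidence, the minimax sample complexity is as follows. Here $\phi_b>1$ solves $\phi_b^{b+1}=\phi_b+1$.

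| | Parents known | Parents unknown |
|---|---|---|
| $M\ge3$, arbitrary confounding | $4^{s/b}$ | $4^{\min(K,2s)/b}$ |
| $M=2$, $Y$ unconfounded and childless | $\phi_b^{2s}$ | $\phi_b^{2\min(K,2s)}$ |

Section 2 gives the lower bounds. Section 3 relates the problem to linear bandits, and Section 4 gives a matching algorithm. Section 5 shows that adaptivity is essential: at $b=K/2$ our algorithm needs polynomially many samples, whereas the best non-adaptive design needs $e^{\Theta(\sqrt K)}$. Proofs are in Appendix A.

## 2 Additive Causal Bandits with Small Interventions

This section defines the problem, constructs mechanisms that conceal an additive function from all small interventions, and derives lower bounds from them.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\mathbf X=(X_1,\dots,X_K)$. A function on $[M]^K$ is *additive* if $g(\mathbf x)=\sum_k g_k(x_k)$, and *$m$-sparse* if at most $m$ of the $g_k$ are non-constant. Its range is
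$$\|g\|=\max g-\min g=\sum_k r_k,\qquad r_k=\max g_k-\min g_k .$$

### 2.1 Problem Formulation

The variables $X_k\in[M]$ and $Y\in\mathbb R$ follow an unknown acyclic structural causal model in which
$$Y=f(\mathbf X)+\eta .$$
The function $f$ is additive and depends only on the at most $s$ parents of $Y$. The noise $\eta$ is exogenous, centered and $\sigma^2$-sub-Gaussian. The other mechanisms are arbitrary, $Y$ may have children, and the exogenous variables, including $\eta$, may be arbitrarily dependent.

An *action* $a$ fixes the values of at most $b$ of the $X_k$, where $1\le b\le K$. In each round the learner chooses an action and observes a fresh sample of $(\mathbf X,Y)$ under it. We write $\mathbb E_a$ for the corresponding expectation. The only property of the mechanisms that we use follows directly from acyclicity.

**Fact 2.1.** *Fix a topological order. If two actions agree on an initial segment of it, in both targets and values, then that segment has the same distribution under both.*

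Every intervention, of any size, has mean outcome at most $\max f$, and a global intervention attains this value. We therefore call an algorithm $(\epsilon,\delta)$-PAC if, on every instance, it returns $\hat{\mathbf x}\in[M]^K$ with $f(\hat{\mathbf x})\ge\max f-\epsilon$ with probability at least $1-\delta$. The learner knows $s$ and $\sigma$. Throughout, $K\ge2$, $\epsilon\le\sigma$, $\delta\le1/4$, and
$$H=\frac{\sigma^2}{\epsilon^2}\log\frac1\delta .$$

We treat two settings together.

* In the **general setting**, $M\ge3$ and $\lambda=2^{1/b}$.
* In the **binary setting**, $M=2$, $Y$ has no children, $\eta$ is independent of the exogenous variables that determine $\mathbf X$, and $\lambda=\phi_b$.

In both, $2^{1/(b+1)}\le\lambda\le2^{1/b}$. We put $m=\min(K,2s)$ when the parents are unknown and $m=s$ when they are given.

### 2.2 Compensating Mechanisms

Label two values of each variable with the *digits* $+1$ and $-1$, label any other values $0$, and identify $X_j$ with its digit. Take $h$ variables, evaluated in the order $X_h,\dots,X_1$, and weights $w_j=\lambda^j-\lambda^{j-1}$. Define
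$$S_h=c\lambda^h,\qquad X_j=-\operatorname{sign}(S_j),\qquad S_{j-1}=S_j+w_jX_j. \tag{1}$$
In the general setting, $c=0$ and $X_j=0$ when $S_j=0$. In the binary setting, $c=(\lambda-1)/(\lambda+1)$ and $X_j=1$ when $S_j=0$. Each variable thus pushes the running sum toward zero.

**Lemma 2.2.** *Under (1), the additive function $g(\mathbf x)=c\lambda^h+\sum_jw_jx_j$ satisfies $|g(\mathbf X)|\le1$ under every action, although $\|g\|=2(\lambda^h-1)$.*

Using a redundant radix so that later digits repair earlier ones is the idea behind beta-encoders (Daubechies et al., 2006). Here the radix is tuned to absorb $b$ arbitrary errors. For $b=1$, the golden ratio $\phi_1$ reflects the Fibonacci growth of Hessenberg 0/1 determinants (Ching, 1993).

### 2.3 Small Interventions are Exponentially Costly

Under (1), outcome functions that differ by a small multiple of $g$ are hard to distinguish. If the parents are unknown, we can divide the terms of $g$ between two competing outcome functions, and so make $g$ almost twice as long.

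**Theorem 2.3.** *In either setting, every $(\epsilon,\delta)$-PAC algorithm takes at least $H\lambda^{2m}/(1536\,b^2)$ samples in expectation on some instance. This holds even if there is no confounding, $Y$ has no children, and the mechanisms of $\mathbf X$ are known.*

One might suspect that deterministic mechanisms are to blame. However, later variables can also compensate for the random fluctuations of earlier ones.

**Theorem 2.4.** *Let $s=K$. Restrict to unconfounded models in which every $X_k$ takes every value with probability at least $1/(4M)$, whatever the values of its parents. Every $(\epsilon,\delta)$-PAC algorithm still takes*
$$\Omega\Big(HK^{-3}\exp\big(\min\{K/b,\sqrt K\}/30\big)\Big)$$
*samples in expectation on some instance.*

Hence $b=\Omega(K/\log K)$ is necessary for polynomial sample complexity even under strict positivity.

## 3 Linear Bandits with Unknown Features

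This section recasts the task as linear regression. Let $d=K(M-1)$, and let $e(\mathbf x)\in\{0,1\}^d$ list the indicators of $x_k=i$ for $i<M$. Up to a constant, every additive function is $g_\theta=\langle\theta,e(\cdot)\rangle$ with $\theta_k^i=g_k(i)-g_k(M)$. We call $\theta$ $m$-sparse if $g_\theta$ is, and write $\theta^*$ for the parameter of $f$. Since $|\theta_k^i|\le r_k\le\sqrt2\,|\theta_k|_2$,
$$|\theta|_2/\sqrt M\le\|g_\theta\|\le\sqrt{2K}\,|\theta|_2. \tag{2}$$

Two groups of samples define a *contrast* $(z,y)$. Here $z$ is the difference of their averages of $e(\mathbf X)$, and $y$ is the difference of their averages of $Y$. Then $|z|_2^2\le2K$, and $y-\langle z,\theta^*\rangle$ is the difference of their averages of $\eta$. If each group is a full batch of samples from one action, these noise averages concentrate regardless of confounding.

In other words, actions serve as instruments. Our problem is a transductive linear bandit (Fiez et al., 2019) of the confounded kind studied by Zhao et al. (2024). Their bounds are stated in terms of the geometry of the mean feature vectors. We must determine how badly causal mechanisms can distort that geometry. We must also find informative actions among more than $\binom Kb$ candidates whose mean features are unknown.

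Both tasks reduce to building a *probe*: given an $m$-sparse $g_\theta$ with $\|g_\theta\|=1$, produce a contrast with
$$\langle z,\theta\rangle\ge\gamma:=\lambda^{-m}/4 .$$

## 4 Sliding-Window Experiments

### 4.1 Deriving the Probe

Let $g$ have range 1 and depend on $h\le m$ variables. Shift its terms so that $\min g_k=0$. Given a guess at the causal order, number these variables $1,\dots,h$ *from last to first*. Put
$$R_j=\sum_{i\le j}r_i,\qquad G_j=\sum_{i>j}g_i,$$
with $R_j=0$ for $j\le0$.

**Windows.** For $j\in[h]$, let $a_j^+$ set each variable in $\{j-b+1,\dots,j\}\cap[h]$ to a maximizer of its term. Let $a_j^-$ set each to a minimizer. Whatever the remaining variables do,
$$g\ge G_j+R_j-R_{j-b}\ \text{ under }a_j^+,\qquad g\le G_j+R_{j-b}\ \text{ under }a_j^-. \tag{3}$$
If the guessed order is right, neither action affects $G_j$. Compensation then requires each window to be outweighed by the variables after it, which cannot hold for all windows.

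**Lemma 4.1.** *In the general setting, some $j\in[h]$ has $R_j>2R_{j-b}+2\gamma$. In the binary setting, some $j\in[h]$ has $R_j>R_{j-b}+R_{j-b-1}+2\gamma$.*

**Repairing the Order.** We cannot afford to learn the order first, since an edge may be visible under only one action. Instead we keep an upper bound $u(k)$ on the position of each $X_k$, initially $K$. The guessed order sorts the variables by increasing $u$, with ties broken arbitrarily.

For each $j$ and each sign, form a *chain* of actions from the empty intervention to $a_j^\pm$ by adding one target at a time. A *pass* draws a batch of $n$ samples from every action in every chain. The chains share one observational batch.

The pass *fails at* $X_k$ if, in some chain for some window $j$, adding the target $X_k$ changes the empirical distribution function of $G_j(\mathbf X)$ by more than $\tau:=\gamma/(4K^2)$ in supremum norm. In that case $X_k$ must precede a variable that we placed before it. We need not find out which one: we decrease $u(k)$ by one and try again.

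**Choosing the Contrast.** If the pass does not fail, it returns a contrast.

* In the general setting, it compares the batches of $a_j^+$ and $a_j^-$, for the $j$ that maximizes the difference between their averages of $g$.
* In the binary setting, it pools all samples of the pass. It compares the $n/(16K)$ samples with the largest $g(\mathbf X)$ to the $n/(16K)$ with the smallest, breaking ties by sample index.

**Lemma 4.2.** *(i) A pass for $g=g_\theta$ that does not fail returns a contrast with $\langle z,\theta\rangle\ge\gamma$. (ii) As long as every empirical distribution function used is within $\tau/2$ of the true one, at most $K(K-1)/2$ passes fail, over all functions probed.*

### 4.2 The SWEEP Algorithm

Our algorithm, *sliding-window experimental probing* (SWEEP), repeatedly probes a sparse direction about which it knows too little. Let $\nu=\gamma^2/(2M)$, and let $T$ be the least positive integer with $2^T>(1+2T/\nu)^d$. Put
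$$\beta=\frac{\gamma\epsilon}{4\sqrt{KMT}},\qquad Q=3K^3(T+K^2).$$
Let $n$ be the least multiple of $16K$ that is at least $(2\tau^{-2}+128K\sigma^2\beta^{-2})\log(4Q/\delta)$.

> **Algorithm 1: SWEEP**
>
> 1. Set $V\leftarrow0\in\mathbb R^{d\times d}$, and $u(k)\leftarrow K$ for all $k$.
> 2. While some $m$-sparse $\theta$ has $|\theta|_2=1$ and $\theta^\top V\theta<\nu$, and fewer than $T+K^2$ passes have been run:
>    * Run a pass for $g_\theta/\|g_\theta\|$.
>    * If it fails, choose one $X_k$ at which it fails and set $u(k)\leftarrow u(k)-1$.
>    * Otherwise, store its contrast $(z,y)$ and set $V\leftarrow V+zz^\top$.
> 3. Let $\hat\theta$ minimize $\sum(y-\langle z,\theta\rangle)^2$, summed over the stored contrasts, among $s$-sparse $\theta$.
> 4. Return a maximizer $\hat{\mathbf x}$ of $\hat f=g_{\hat\theta}$.
>
> If the parents are given, Steps 2 and 3 consider only $\theta$ supported on them.

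**Theorem 4.3.** *In either setting, SWEEP takes at most $\operatorname{poly}(K,M)\,H\lambda^{2m}$ samples, where the polynomial does not depend on $b$ or $s$. With probability at least $1-\delta$ it achieves $\|\hat f-f\|\le\epsilon$. In particular, it is $(\epsilon,\delta)$-PAC.*

Together with Theorem 2.3, this proves the table in Section 1. No bound on the magnitude of $f$ is needed. For $s=K$, Step 2 is an eigenvalue computation and Step 3 is ordinary least squares. For smaller $s$, both can be done by enumerating supports.

**Recovering the Parents.** Suppose that $\|\hat f-f\|\le\epsilon$. If every parent's term has range greater than $2\epsilon$, then the parents are exactly the variables whose estimated term has range greater than $\epsilon$. Even without this condition, it suffices to intervene on the at most $s$ variables on which $\hat f$ depends. Every realization then maximizes $\hat f$ and is therefore $\epsilon$-optimal.

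## 5 Non-Adaptive Designs

A learner is *non-adaptive* if it chooses a fixed number of actions, possibly at random, before seeing any data. In ordinary linear bandits, this restriction costs at most a polynomial factor in the dimension; see Maiti et al. (2026) for a detailed study. With small interventions it costs much more. Define
$$\Psi=\frac Kb+\sqrt{(K-b)\log\frac Kb}.$$

**Theorem 5.1.** *Fix $M\ge2$, let $s=K$, and allow all models of Section 2.1. There are constants $c_1,C>0$, depending only on $M$, such that the least sample size $N$ of a non-adaptive $(\epsilon,\delta)$-PAC algorithm satisfies*
$$K^{-C}e^{c_1\Psi}H\le N\le K^Ce^{C\Psi}H .$$

In particular, $N/H$ is polynomial in $K$ if and only if $K-b=O(\sqrt K\log K)$.

Roughly, a non-adaptive learner does not know which values push in the same direction, so its interventions mostly cancel one another. A small minority of free variables can absorb what remains. The upper bound is attained by choosing $b$ targets and their values uniformly at random.

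## 6 Discussion

Global interventions are more than an additive causal bandit needs. Controlling a $1/\log K$ fraction of the variables already gives polynomial sample complexity, under any confounding. Below that width, the parents become valuable information: when $K\ge2s$, knowing them takes the square root of the exponential cost. Knowing all the mechanisms among the $X_k$ does not change the exponent at all.

We have not optimized the polynomial factors, and our sparse algorithm is not computationally efficient. For binary variables where $Y$ is confounded or has children, the general form of SWEEP still applies. Our bounds then place $\lambda$ between $\phi_b$ and $2^{1/b}$ without determining it. The rates under bounded in-degree, or with interaction terms in the outcome, are natural next questions.

## A Proofs

### A.1 Lower Bounds

**Proof of Lemma 2.2.** Let $Z_j=|S_j|/\lambda^j$ and $z_i=(1+c)\lambda^i-1$. In both settings $(1+c)\lambda^b=2$, so $z_b=1$. We show that $Z_j\le z_i$ once $i\le b$ intervened variables have been evaluated.

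Any digit gives $1+Z_{j-1}\le\lambda(1+Z_j)$. An intervention therefore takes the bound $z_i$ to $z_{i+1}$.

A free variable gives $Z_{j-1}=|\lambda Z_j-(\lambda-1)|$, except that zero stays zero in the general setting. In both settings $c$ is a fixed point of this step, so $Z_j=c=z_0$ until the first intervention. If $i\ge1$ and $Z_j\le z_i\le1$, a free variable gives
$$Z_{j-1}\le\max\{\lambda-1,Z_j\}\le z_i.$$
Hence $|g(\mathbf X)|=Z_0\le1$. Finally, $\|g\|=2\sum_jw_j=2(\lambda^h-1)$. ∎

**Lemma A.1.** *Fix a model for $\mathbf X$ and a function $g=c_0+\sum_{j\le h}w_jx_j$ of the digits, with all $w_j>0$. Suppose that $h\le2s-1$ if the parents are unknown, and $h=s$ if they are given. Then there is an instance with this model for $\mathbf X$ on which every $(\epsilon,\delta)$-PAC algorithm satisfies*
$$\sum_a n_a\,\mathbb E_a[g^2]/w_h^2\ge H/24,$$
*where $n_a$ is the expected number of times it chooses $a$.*

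*Proof.* Let $\kappa=2\epsilon/w_h$. If $h\le s$, put $f^\pm=\pm\kappa g$. Otherwise, partition $[h-1]$ into sets $A^+$ and $A^-$ of size at most $s-1$, and put
$$f^\pm=\pm\kappa\Big(c_0+w_hx_h+2\sum_{j\in A^\pm}w_jx_j\Big).$$
Both functions are $s$-sparse, and $f^+-f^-=2\kappa g$. Let $\eta$ be an independent $\mathcal N(0,\sigma^2)$ variable. Under action $a$, the relative entropy between the two observation laws is
$$2\kappa^2\mathbb E_a[g^2]/\sigma^2=8\epsilon^2\mathbb E_a[g^2]/(\sigma^2w_h^2).$$

An $\epsilon$-optimal answer has $\hat x_h=1$ under $f^+$ and $\hat x_h=-1$ under $f^-$. Lemma 1 of Kaufmann et al. (2016) states that the sum of the per-action relative entropies, weighted by $n_a$, is at least the binary relative entropy between the two probabilities of any event determined at stopping. For the event $\{\hat x_h=1\}$, this is at least $\log\frac1{2.4\delta}\ge\frac13\log\frac1\delta$. ∎

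**Proof of Theorem 2.3.** Use (1) with $h=\min(K,2s-1)$, or with $h=s$ if the parents are given. Let any remaining variables be constant. We have $h\ge m-1$, $\lambda\le2$, and
$$1-1/\lambda\ge1-2^{-1/(b+1)}\ge1/(4b).$$
Thus $w_h=\lambda^h(1-1/\lambda)\ge\lambda^m/(8b)$. Lemmas 2.2 and A.1 give $\sum_an_a\ge Hw_h^2/24\ge H\lambda^{2m}/(1536b^2)$. ∎

The other two lower bounds need a version of Lemma 2.2 for random disturbances. For an integer $L\ge1$, let $\mathcal M_L$ be the model with
$$w_j=2^{j/L},\qquad S_j=\sum_{j<i\le K}w_iX_i,$$
in which $X_j=-1$ if $S_j>0$ and $X_j=1$ otherwise. Let $g=S_0$. For $q\in(0,1]$, define
$$\Lambda=\log\frac1{q(2-q)},\qquad\omega=\frac12\log\frac{2-q}q .$$

**Lemma A.2.** *In $\mathcal M_L$, override the variables of a random set $I$ that satisfies $\mathbb P(A\subseteq I)\le q^{|A|}$ for all $A$. Let the overriding digits be symmetrically distributed, mutually independent, and independent of $I$. On top of this, apply any fixed intervention on at most $b_0$ variables. Then*
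$$\mathbb E[g^2]/w_K^2\le4L^2\,4^{-K/L}+2K^3e^{(2b_0+1)\omega-\Lambda L/4}.$$

*Proof.* We use the last-crossing argument familiar from queueing theory. Let $\zeta_i$ be the overriding digit if $i\in I$, and $-1$ otherwise.

Suppose that $g>2L$, and let $j$ be the smallest index with $S_j\le0$. It exists because $S_K=0$. Then $g\le\sum_{i\le j}w_i$, which forces $j>L$. Every free variable $i<j$ takes the digit $-1$, and the fixed intervention raises at most $b_0$ digits, each by at most 2. Therefore
$$(2b_0+1)w_j+\sum_{i<j}w_i\zeta_i\ge g>0. \tag{4}$$

Now fix $j>L$ and put $t_i=\omega w_i/w_j\in[0,\omega]$. A symmetric digit has moment generating function at most $\cosh t=e^{-t}+\sinh t$. Conditioning on $I$ and then expanding the product,
$$\mathbb E\prod_{i<j}e^{t_i\zeta_i}\le\mathbb E\prod_{i<j}\big(e^{-t_i}+\mathbb 1\{i\in I\}\sinh t_i\big)\le\prod_{i<j}e^{\psi(t_i)},$$
where $\psi(t)=\log\big((1-q/2)e^{-t}+(q/2)e^t\big)$.

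The function $\psi$ is convex, with $\psi(0)=0$ and $\psi(\omega)=-\Lambda/2$. Hence $\psi(t_i)\le-\Lambda w_i/(2w_j)$. Also $\sum_{i<j}w_i/w_j\ge L/2$. By Markov's inequality, the left side of (4) is positive with probability at most $e^{(2b_0+1)\omega-\Lambda L/4}$.

The event $g<-2L$ is handled in the same way, using the smallest $j$ with $S_j\ge0$. A union bound over $j$ and the two signs, together with $|g|\le Kw_K$, completes the proof. ∎

**Proof of Theorem 2.4.** Take $\mathcal M_L$ with $L=\max\{30b,\lceil\sqrt K\rceil\}$. Independently for each variable, replace its mechanism by a uniform value with probability $1/4$. This model has the required positivity.

Lemma A.2 applies to every action with $q=1/4$ and $b_0=b$. Here $\omega<1$ and $\Lambda>4/5$, so
$$(2b+1)\omega-\Lambda L/4\le3b-L/5\le-L/10.$$
Moreover, $\sqrt K\le L\le30K$ and $K/L\ge\min\{K/b,\sqrt K\}/30$. Thus
$$\mathbb E_a[g^2]/w_K^2=O\big(K^3e^{-\min\{K/b,\sqrt K\}/30}\big),$$
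and Lemma A.1 gives the claim. ∎

### A.2 Analysis of SWEEP

**Proof of Lemma 4.1.** Suppose that no such $j$ exists, and put $F_j=R_j+2\gamma$. For all $j\in[h]$ we then have $F_j\le2F_{j-b}$ in the general setting, and $F_j\le F_{j-b}+F_{j-b-1}$ in the binary setting.

The sequence $2\gamma\lambda^{j+b}$ satisfies the corresponding recurrence with equality, and it dominates $F_j=2\gamma$ for $-b\le j\le0$. By induction,
$$1+2\gamma=F_h\le2\gamma\lambda^{m+b}\le4\gamma\lambda^m=1,$$
a contradiction. ∎

**Proof of Lemma 4.2.** (i) Each chain has at most $b$ steps. The empirical distribution function of $G_j$ under $a_j^\pm$ is therefore within $b\tau$ of the observational one.

*General setting.* Since $G_j\in[0,1]$, its averages under $a_j^+$ and $a_j^-$ differ by at most $2b\tau\le\gamma$. By (3), the average of $g$ under $a_j^+$ exceeds that under $a_j^-$ by at least $R_j-2R_{j-b}-\gamma$. For the $j$ of Lemma 4.1, this exceeds $\gamma$.

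*Binary setting.* Suppose that $\langle z,\theta\rangle<\gamma$. Let $y_0$ be the largest value of $g$ in the bottom group. The smallest value in the top group is then below $y_0+\gamma$. So at most $n/(8K)$ samples of the whole pass have $g\notin[y_0,y_0+\gamma]$. By (3), the inequalities
$$G_j\le y_0+\gamma-R_j+R_{j-b},\qquad G_j\ge y_0-R_{j-b} \tag{5}$$
fail on at most a fraction $1/(8K)$ of the batches of $a_j^+$ and $a_j^-$, respectively.

Since $b\tau\le1/(16K)$, each of these inequalities fails on at most a fraction $3/(16K)$ of the observational batch. There are at most $2K$ of them, and $3/8+1/(8K)<1$. Hence some observational sample $\mathbf x$ satisfies (5) for every $j$ and has $g(\mathbf x)\in[y_0,y_0+\gamma]$.

Put $R_j^+=\sum_{i\le j}g_i(x_i)=g(\mathbf x)-G_j(\mathbf x)$ and $R_j^-=R_j-R_j^+$. By (5), both are at most $R_{j-b}+\gamma$. This also holds trivially for $j=0$.

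Because $g_j(x_j)\in\{0,r_j\}$, the sum $R_j$ equals either $R_j^++R_{j-1}^-$ or $R_{j-1}^++R_j^-$. Hence $R_j\le R_{j-b}+R_{j-b-1}+2\gamma$ for every $j\in[h]$, contradicting Lemma 4.1.

(ii) Let $\rho(k)\in[K]$ be the position of $X_k$ among $X_1,\dots,X_K$ in a fixed topological order. We show that $u\ge\rho$ throughout, which holds initially.

Suppose that a pass fails at $X_k$ in a chain for window $j$. Then the true distribution of $G_j$ changes when $X_k$ is added to the action. By Fact 2.1, $G_j$ involves some variable $X_l$ with $\rho(l)>\rho(k)$. The guessed order places $X_l$ before $X_k$, so
$$\rho(k)<\rho(l)\le u(l)\le u(k).$$
The decrement therefore preserves $u\ge\rho$. The number of decrements is at most $\sum_k(K-\rho(k))=K(K-1)/2$. ∎

**Proof of Theorem 4.3.** *Sample size.* There are at most $T+K^2$ passes, each with at most $2Kb+1\le3K^2$ batches. Since $\log(1/\nu)=O(K+\log M)$, the number $T=O(d\log(d/\nu))$ is polynomial in $K$ and $M$. Using $\epsilon\le\sigma$, we get $n\le\operatorname{poly}(K,M)\gamma^{-2}H$. This gives the stated bound.

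*Concentration.* The function probed and the actions of a pass are determined before its samples are drawn. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) bounds by $2e^{-n\tau^2/2}\le\delta/(2Q)$ the probability that an empirical distribution function errs by more than $\tau/2$. At most $Q$ such functions are used.

In the general setting, the average of $\eta$ over each batch is $\sigma^2/n$-sub-Gaussian, because actions do not change the law of $\eta$. In the binary setting, the two groups are selected using only $\mathbf X$. Conditionally on the values of $\mathbf X$ in the pass, each group average of $\eta$ is then $16K\sigma^2/n$-sub-Gaussian. In both cases there are at most $Q$ averages, and each exceeds $\beta/2$ in absolute value with probability at most $\delta/(2Q)$.

So with probability at least $1-\delta$, Lemma 4.2(ii) applies and every stored contrast has $|y-\langle z,\theta^*\rangle|\le\beta$. We work on this event.

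*Termination.* We use the standard determinant potential (Abbasi-Yadkori et al., 2011). By Lemma 4.2(i) and (2), the contrast stored for a unit vector $\theta$ satisfies $\langle z,\theta\rangle^2\ge\gamma^2/M=2\nu$. By Cauchy–Schwarz,
$$z^\top(V+\nu I)^{-1}z\ge\frac{\langle z,\theta\rangle^2}{\theta^\top(V+\nu I)\theta}\ge1.$$
Each update therefore at least doubles $\det(I+V/\nu)$.

After $T$ updates we would have $\operatorname{tr}V\le2KT\le2dT$, and hence $2^T\le(1+2T/\nu)^d$. This contradicts the choice of $T$. Thus fewer than $T$ passes succeed and fewer than $K^2$ fail. The loop consequently ends with $\theta^\top V\theta\ge\nu|\theta|_2^2$ for every $m$-sparse $\theta$ under consideration.

*Accuracy.* The vector $\Delta=\hat\theta-\theta^*$ is $m$-sparse, and is supported on the parents if they are given. The residual vectors of $\theta^*$ and $\hat\theta$ both have length at most $\beta\sqrt T$, so $\Delta^\top V\Delta\le4T\beta^2$. By (2),
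$$\|\hat f-f\|\le\sqrt{2K}\cdot2\beta\sqrt{T/\nu}=\epsilon .$$
Since $\hat{\mathbf x}$ maximizes $\hat f$, we conclude that $\max f-f(\hat{\mathbf x})\le\|\hat f-f\|\le\epsilon$. ∎

### A.3 Non-Adaptive Designs

**Proof of Theorem 5.1.** Put $q=b/K$ and $p=1-q$, so that $\Lambda=-\log(1-p^2)\le\log K$. The ratio $\Lambda/(p\log(1/q))$ is positive and continuous for $q\in(0,1)$, and tends to 1 at both ends. Hence $\Psi$ is within absolute constant factors of $K/b+\sqrt{K\Lambda}$.

*Lower bound.* Theorem 2.3 gives $N\ge H2^{K/b}/(1536K^2)$. This suffices if $K\Lambda\le1$. Otherwise, let $L=\lceil\sqrt{K/\Lambda}\rceil$, which satisfies $L\le\min\{K,2\sqrt{K/\Lambda}\}$.

Relabel $\mathcal M_L$ at random. Permute the variables uniformly, and for each variable independently assign the digits $+1,-1$ to a uniform ordered pair of distinct values. Any fixed action then overrides a uniform set of a given size, at most $b$, with independent symmetric digits. Lemma A.2 applies with $b_0=0$ and $e^\omega\le\sqrt{2K}$. On average over the relabeling, it gives
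$$\mathbb E_a[g^2]/w_K^2\le3K^4e^{-\sqrt{K\Lambda}/4}.$$

For a non-adaptive learner, the counts $n_a$ do not depend on the relabeling. Averaging the inequality of Lemma A.1 thus gives $N\ge He^{\sqrt{K\Lambda}/4}/(72K^4)$. The geometric mean of our two lower bounds proves the claim.

*Upper bound: variance of the design.* Let $\mu$ choose $b$ targets and their values uniformly. We claim that every additive $g$ with $\|g\|=1$ has
$$\operatorname{Var}_{a\sim\mu}(\mathbb E_ag)\ge v:=K^{-C'}e^{-C'\Psi}, \tag{6}$$
where $C'$ depends only on $M$. If $b=K$, the variance is at least $\sum_kr_k^2/(2M)\ge1/(2MK)$. So assume $b<K$.

Cut a true topological order into $J=\lceil K/L\rceil$ consecutive blocks of size at most $L$, with $L$ chosen below. Let $B_i$ be the sum of the $r_k$ over the last $i$ blocks, and let $W$ be the $i$th block from the end. We construct distributions $\mu^\pm$ on actions, and numbers $\chi,\alpha$ independent of $i$, such that
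$$\mathbb E_\mu\Big(\frac{d\mu^\pm}{d\mu}\Big)^2\le\chi,\qquad D_i:=\mathbb E_{\mu^+}\mathbb E_ag-\mathbb E_{\mu^-}\mathbb E_ag\ge\alpha(B_i-2B_{i-1}). \tag{7}$$
The two distributions will treat the variables outside $W$ identically. By Fact 2.1, variables before $W$ then contribute nothing to $D_i$.

* **Case $p>1/3$.** Take $L=\min\{b,\lceil\sqrt{K/\Lambda}\rceil\}$. Let $\mu^+$ be $\mu$ conditioned on setting all of $W$ to fixed maximizers, and let $\mu^-$ be the same with minimizers. As in (3), we may take $\alpha=1$. Each conditioning event has probability
$$M^{-|W|}\binom b{|W|}\Big/\binom K{|W|}\ge\Big(\frac q{eM}\Big)^L,$$
so we may take $\chi=(eM/q)^L$. In this case $\log(eM/q)=O_M(\Lambda)$.

* **Case $0<p\le1/3$.** Take $L=\lceil\sqrt{K/\Lambda}\rceil$ and $\xi=2p/q\le3p\le1$. Choose the targets as under $\mu$. Independently with probability $\xi$, set each target in $W$ to its maximizer under $\mu^+$, or to its minimizer under $\mu^-$. Choose all other target values uniformly. We may take
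$$\chi=(1+(M-1)\xi^2)^L\le e^{9M\Lambda L}.$$
Each variable is free with probability $p$. So a variable in $W$ contributes at least $(q\xi-p)r_k=pr_k$ to $D_i$, and a later variable contributes at least $-pr_k$. We may take $\alpha=p\ge1/K$.

In both cases $J+\log\chi=O_M(\Psi)$. Since $B_0=0$ and $B_J=1$, (7) implies that some $D_i\ge\alpha2^{-J}$. Cauchy–Schwarz gives $D_i\le2\sqrt{\chi\operatorname{Var}_\mu(\mathbb E_ag)}$, which proves (6).

*Upper bound: estimation.* We use a split-sample instrumental-variable estimator, in the spirit of Angrist & Krueger (1995). For $t=1,\dots,n'$, draw two actions independently from $\mu$ and sample each twice. This gives two contrasts $(z_t,y_t)$ and $(z_t',y_t')$ between single samples, independent given the actions. Let
$$\hat\Sigma=\frac1{n'}\sum_tz_t'z_t^\top,\qquad\hat\theta=\hat\Sigma^{-1}\frac1{n'}\sum_tz_t'y_t .$$
By (6) and (2),
$$\mathbb E\hat\Sigma=2\operatorname{Cov}_\mu\big(\mathbb E_ae(\mathbf X)\big)\succeq(2v/M)I.$$
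The entries of $z_t'z_t^\top$ lie in $[-1,1]$. By Hoeffding's inequality and a union bound, taking $n'$ of order $(dM/v)^2\log(d/\delta)$ or larger makes the least singular value of $\hat\Sigma$ at least $v/M$ with probability $1-\delta/2$.

The residual $y_t-\langle z_t,\theta^*\rangle$ is $2\sigma^2$-sub-Gaussian and independent of $z_t'$. With probability $1-\delta/2$, therefore,
$$\Big|\frac1{n'}\sum_tz_t'\big(y_t-\langle z_t,\theta^*\rangle\big)\Big|_2\le2\sigma\sqrt{\frac{d\log(4d/\delta)}{n'}}.$$
On both events, $|\hat\theta-\theta^*|_2$ is at most $M/v$ times this bound. By (2), some $n'=\operatorname{poly}(K,M)v^{-2}H$ gives $\|g_{\hat\theta}-f\|\le\epsilon$. Any maximizer of $g_{\hat\theta}$ is then $\epsilon$-optimal, and the total sample size is $4n'\le K^Ce^{C\Psi}H$. ∎
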